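\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\pS}{\pi_{\mathrm S}}
\newcommand{\pD}{\pi_{\mathrm D}}
\newcommand{\pN}{\pi_{\mathrm N}}
\newcommand{\pL}{\pi_{\mathrm L}}
\newcommand{\bS}{b_{\mathrm S}}
\newcommand{\bD}{b_{\mathrm D}}

\title{Orthogonalization Breaks the Global Convergence of\\ Softmax Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when orthogonalized (Muon-type) actors inherit the global convergence of tabular softmax policy gradient. Gradients are exact, and states are weighted by either the discounted visitation or the stationary distribution. Finite-time bounds for these actors rest on an alignment factor $\chi$. For an $m\times n$ parameter with $r=\min\{m,n\}$, this factor is $\mathcal O(1)$ for Muon and $r^{1/2}$ for the normalized gradient. We construct one Markov decision process (MDP) that defeats \emph{every} update that reshapes the singular values of the momentum and has $\chi\le c\,r^{1/2}$. Started from the uniform policy, any such actor earns at most an $\epsilon$ fraction of the optimal return at every iteration, with or without weight decay. The normalized gradient converges to the optimum on the same MDP, so the order $r^{1/2}$ is tight. For Newton-Schulz orthogonalization with $n$ actions and small stepsizes, we also find the exact threshold. The actor converges globally on every nondegenerate MDP if it amplifies small singular values by less than $n/(n-2)$, and it is trapped on some MDP if it amplifies them by more. One cubic recursion already creates a trap with seven actions. With three actions, the failure occurs on an open set of MDPs and initializations.
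\end{abstract}

\noindent\textbf{Keywords:} Policy gradient, Muon, Newton-Schulz orthogonalization, global convergence

\section{Introduction}\label{sec:intro}
Although the return is nonconcave, exact policy gradient (PG) ascent on a tabular softmax policy converges to a globally optimal policy~\cite{AKLM,Mei20}. This property survives normalization of the gradient~\cite{Mei21} and changes of the state weighting~\cite{Laroche}. Convergence may take exponential time~\cite{LWCC}, but the limit is optimal. Muon~\cite{Jordan} changes the geometry of the step by moving along an approximate polar factor of the momentum, computed by Newton-Schulz orthogonalization (NSO). Its stationarity guarantees come from steepest ascent in the spectral norm~\cite{Pethick,Kovalev}. Dong, Wang, and Cui~\cite{DWC} extended these guarantees to actor-critic methods on a single Markovian trajectory. They showed that $\mathcal O(\log r)$ NSO recursions give a dimension-free alignment factor, which removes a factor $r^{1/2}$ from the optimization term of their bound.

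\textbf{Research gaps.} The gradient of a softmax policy is small near every deterministic policy. A stationarity bound therefore does not say whether an orthogonalized actor learns a good policy. Three issues remain.
\begin{itemize}
\item[i.] The global analyses~\cite{AKLM,Mei20,Mei21,Laroche} use the fact that each logit moves in the direction of its own advantage. Orthogonalization mixes the entries of the gradient and loses this property.
\item[ii.] Known failures of softmax PG have other causes, namely sampling noise~\cite{MeiStoch} or linear function approximation~\cite{Mei23,Lin}. The nonconvergence of Muon on quadratics~\cite{Gonon,Jawanpuria} is caused by a stepsize that does not vanish. These results leave the exact, tabular, small-step case open.
\item[iii.] There are many ways to reshape singular values. Even if one of them fails, another might combine dimension-free alignment with global convergence.
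\end{itemize}

\textbf{Our contributions.} We keep the comparison of actor updates in~\cite{DWC}, remove the sampling and critic errors, and ask which policy each actor reaches.
\begin{itemize}
\item \emph{An alignment barrier.} No update that keeps the singular vectors of the momentum can combine global convergence with an alignment factor $o(r^{1/2})$ (Theorem~\ref{thm:barrier}). This holds even if the update chooses its singular values with full knowledge of the MDP. The actor can lose an arbitrarily large fraction of the return, and for the exact polar factor $13$ states suffice.
\item \emph{A sharp threshold.} Let $\kappa$ be the largest ratio between the factors by which a fixed update multiplies singular values. If $\kappa<n/(n-2)$, the actor converges globally on every nondegenerate MDP (Theorem~\ref{thm:safe}). For NSO with $\kappa>n/(n-2)$, there is a stable trap that attracts the uniform policy (Theorem~\ref{thm:trap}).
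\item \emph{Instances and comparisons.} We classify NSO by order, depth, and number of actions, apart from the boundary case of equality. The depth prescribed in~\cite{DWC} fails for every $n\ge3$. Entrywise normalization, up to and including the sign update, remains globally convergent.
\end{itemize}

The closest earlier results are those of Mei et al.~\cite{Mei23} and Lin et al.~\cite{Lin}. They show that correlated action features can trap softmax PG in a bandit, and such features act as a fixed preconditioner on the logits. Our traps use the same local mechanism. The new point is that orthogonalization creates such a preconditioner in a tabular problem and sustains it forever, and that good alignment forces it to do so. To our knowledge, these are the first results on the global optimality of orthogonalized actors. Notation is collected in Appendix~\ref{app:notation}.

\section{Problem Description}\label{sec:problem}
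Consider an MDP with $m$ states, $n\ge2$ actions, rewards in $[-1,1]$, discount factor $\gamma\in(0,1)$, and start distribution $\rho$. The tabular softmax policy with parameter $W\in\mathbb R^{m\times n}$ is $\pi_W(a|s)\propto\exp(W_{sa})$, so $W=0$ is the uniform policy. Let $V_W$, $Q_W$, and $A_W=Q_W-V_W$ be its value, action-value, and advantage functions. The normalized return is $J(W):=(1-\gamma)\mathbb E_{s\sim\rho}[V_W(s)]$. We write $V^*$ for the optimal value function, $J^*:=\sup_WJ(W)$, and $r:=\min\{m,n\}$.

\textbf{Mean field.} The actor is driven by the matrix
\begin{equation}\label{eq:field}
G(W)_{sa}:=w_W(s)\,g_s(a),\qquad g_s(a):=\pi_W(a|s)A_W(s,a).
\end{equation}
If $w_W$ is the normalized discounted visitation distribution $\zeta_W$, then $G(W)=\nabla J(W)$. If $w_W$ is the stationary distribution $\mu_W$, assumed unique, then $G(W)$ is the field estimated along a continuing trajectory~\cite{DWC}. Theorems~\ref{thm:barrier}--\ref{thm:trap} hold for both choices.

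\textbf{Noiseless momentum.} Write $G_k:=G(W_k)$. With exact fields, the importance-corrected momentum of~\cite{DWC} is $M_1=G_1$ and $M_k=(1-\eta)G_k+\eta(M_{k-1}+G_k-G_{k-1})$. By induction, $M_k=G_k$. Results below that use no momentum therefore apply to the noiseless form of that momentum.

\section{Generic Spectral Actors}\label{sec:actors}
\subsection{Actor Updates}
Given stepsizes $\beta_k\ge0$ and a weight decay $\lambda\ge0$ with $\lambda\beta_k\le1/2$, we study
\begin{equation}\label{eq:update}
M_k=\sum_{j=1}^k\omega_{kj}G_j,\qquad W_{k+1}=(1-\lambda\beta_k)W_k+\beta_kN_k.
\end{equation}
The weights $\omega_{kj}\ge0$ sum to one. The momentum has \emph{factor} $\eta\in[0,1)$ if $\sum_{j\le k-i}\omega_{kj}\le\eta^i$ for all $k$ and all $i\ge1$. This includes heavy-ball and Nesterov momentum, and $\eta=0$ means $M_k=G_k$. We set $N_k=0$ if $M_k=0$.

\begin{definition}[Spectral actors]\label{def:actors}
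An actor \eqref{eq:update}
\begin{itemize}
\item[(i)] is \emph{spectral} if $N_k=M_k\,h_k(M_k^\top M_k)$ and $\|N_k\|_2\le1$, where the function $h_k:[0,\infty)\to[0,\infty)$ may depend on $k$, the history, and the MDP;
\item[(ii)] has \emph{alignment factor} $\chi\ge1$ if $\ip{M_k,N_k}\ge\chi^{-1}\|M_k\|_*$ for all $k$;
\item[(iii)] has the \emph{fixed shaping} $h$ if
\[
N_k=\frac{M_k}{\nf{M_k}}\,h\Big(\frac{M_k^\top M_k}{\nf{M_k}^2}\Big),
\]
where $h:[0,1]\to(0,\infty)$ is continuous and $\sqrt t\,h(t)\le1$. Its \emph{distortion} is $\kappa:=\max h/\min h$.
\end{itemize}
\end{definition}

A spectral actor keeps the singular vectors of the momentum and replaces each singular value $\sigma$ by $\sigma h_k(\sigma^2)$. Part (ii) is the spectral-norm alignment condition of~\cite[Definition~1]{DWC}.

NSO of order $\nu\ge2$ and depth $P$ starts from $N=M_k/\nf{M_k}$ and repeats $P$ times
\begin{equation}\label{eq:nso}
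N\leftarrow N\sum_{i=0}^{\nu-1}4^{-i}\binom{2i}{i}(I-N^\top N)^i.
\qquad\text{We write}\quad c_\nu:=\sum_{i=0}^{\nu-1}4^{-i}\binom{2i}{i}.
\end{equation}
By~\cite[Lemma~12 and Corollary~13]{DWC}, its singular values stay in $[0,1]$, and $\chi\le1.28$ once $\nu^P\ge4r^2$. Table~\ref{tab:actors} lists the main examples.

\begin{table}[ht]
\centering\small
\caption{Spectral actors and their constants.}\label{tab:actors}
\medskip
\begin{tabular}{llll}
\toprule
Actor & $N_k$ & Alignment factor & Distortion\\
\midrule
Exact Muon & polar factor of $M_k$ & $1$ & unbounded\\
Muon with NSO & recursion \eqref{eq:nso} & $1.28$ if $\nu^P\ge4r^2$ & $c_\nu^P$\\
Normalized gradient & $M_k/\nf{M_k}$ & $r^{1/2}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Shared Preconditioner}\label{sec:mechanism}
For $\eta=0$, a spectral actor moves the logits of state $s$ along $Hg_s$, where $H:=h_k(G_k^\top G_k)$ is positive semidefinite. Each state thus follows a preconditioned gradient, and the preconditioner depends on all the other states.

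The following calculation motivates our results. Suppose that a state plays action $b$ with probability close to one, that a much rarer action $a$ is better, and that the remaining $n-2$ actions are equally bad and equally likely. Let $q$ be the uniform distribution on the bad actions. Then $g_s$ is nearly proportional to $e_b-q$, and $a$ gains on the bad actions at a rate proportional to
\begin{equation}\label{eq:mechanism}
\ip{e_a-q,\,H(e_b-q)}.
\end{equation}
The cosine between $e_a-q$ and $e_b-q$ is only $1/(n-1)$. A matrix $H$ with condition number $\kappa$ can make \eqref{eq:mechanism} negative exactly when $(\kappa-1)/(\kappa+1)>1/(n-1)$, that is, when $\kappa$ exceeds
\[
\kappa^*:=\frac{n}{n-2}\qquad(\kappa^*:=\infty\text{ for }n=2).
\]
For $n=3$ and a fixed $H$, positivity of \eqref{eq:mechanism} is the three-armed feature condition of~\cite{Lin}.

\section{Generic Global Analysis}\label{sec:analysis}
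Section~\ref{sec:barrier} treats arbitrary spectral actors. Sections~\ref{sec:safe} and~\ref{sec:trap} treat fixed shapings on the two sides of $\kappa^*$. Two actions are \emph{copies} at a state if they have the same reward and the same transition probabilities there.

\begin{assump}[Nondegeneracy]\label{ass:nd}
The state weights satisfy $\inf_{W,s}w_W(s)>0$. Under every deterministic policy, two actions with the same $Q$-value at a state are copies at that state.
\end{assump}

The first condition holds for $\zeta_W$ whenever $\rho$ has full support. For any transition kernel, the second holds for almost every reward function, since each tie is a nontrivial linear equation in the rewards.

\subsection{The Alignment Barrier}\label{sec:barrier}
Our main result is proved in Appendix~\ref{app:barrier}.

\begin{theorem}[Alignment barrier]\label{thm:barrier}
Let $\gamma\in[1/2,1)$ and $\epsilon\in(0,1)$, and let $p\ge4$ be a power of two. There is an MDP with $r=m=4p-3$ states, $\mathcal O(r/\epsilon)$ actions, mixing time at most $2$, and $J^*\ge1/8$ that satisfies Assumption~\ref{ass:nd} and has the following property. Started from $W_1=0$, the recursion \eqref{eq:update} satisfies
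\begin{equation}\label{eq:barrier}
J(W_k)\le\epsilon J^*\qquad\text{for all }k\ge1
\end{equation}
for every weight decay, in each of the following cases.
\begin{itemize}
\item[(i)] The actor is spectral, $\beta_k\le1$, and its momentum and alignment factors satisfy
\[
\chi\le\frac{(1-\eta)\,r^{1/2}}{210}.
\]
\item[(ii)] The actor is exact Muon, with arbitrary stepsizes and momentum weights.
\end{itemize}
\end{theorem}

The MDP offers a small immediate reward or a large delayed reward that must first be learned. The immediate reward looks better at the start, so the actor begins by favoring it. The normalized gradient later reverses this choice, whereas an aligned actor cannot. The directions that separate immediate from delayed actions form a singular subspace of dimension $p-1$. Whenever the delayed actions might recover, this subspace carries most of the nuclear norm, and alignment forces a large step along it.

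\subsection{Global Convergence below the Threshold}\label{sec:safe}
For comparison, we include the \emph{entrywise actor} with exponent $\theta\in[0,1]$. It uses $N_k=\widetilde G_k/\nf{\widetilde G_k}$, where $\widetilde G_k$ applies $x\mapsto\operatorname{sign}(x)|x|^\theta$ to each entry of $G_k$. The case $\theta=0$ is the sign update. The next theorem is proved in Appendix~\ref{app:safe}.

\begin{theorem}[Global convergence]\label{thm:safe}
Under Assumption~\ref{ass:nd}, let $\eta=\lambda=0$ and $\sum_k\beta_k=\infty$. Suppose that either
\begin{itemize}
\item[(i)] the actor has a fixed shaping with $\kappa<\kappa^*$, and $\beta_k\le\tau/4$, where $\tau:=\frac1{n-1}-\frac{\kappa-1}{\kappa+1}>0$; or
\item[(ii)] the actor is entrywise and $\beta_k\le1$.
\end{itemize}
Then, for every $W_1$ and every state $s$, the values $V_{W_k}(s)$ increase to $V^*(s)$.
\end{theorem}

The normalized gradient has $\kappa=1$ and $\chi=r^{1/2}$. It therefore converges to the optimum on the MDP of Theorem~\ref{thm:barrier}. Consequently, the smallest alignment factor that a globally convergent spectral actor can guarantee has order exactly $r^{1/2}$.

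\subsection{Stable Traps above the Threshold}\label{sec:trap}
The MDP of Theorem~\ref{thm:barrier} is highly symmetric. The next theorem, proved in Appendix~\ref{app:trap}, shows that $\kappa^*$ is sharp and that traps can persist under perturbation.

\begin{theorem}[Stable traps]\label{thm:trap}
Let $n\ge3$, $\gamma\in[1/2,1)$, and $\eta=\lambda=0$. Let the actor have a fixed shaping with $h(0)/h(1)>\kappa^*$. There are a state space with $m\ge n$, a start distribution, a number $\delta_0>0$, and a nonempty set $\mathcal U$ of MDPs with the following properties.
\begin{itemize}
\item[(i)] The set $\mathcal U$ is open among the MDPs whose last $n-2$ actions are copies at every state. It contains MDPs that satisfy Assumption~\ref{ass:nd}.
\item[(ii)] Take any MDP in $\mathcal U$, any stepsizes $\beta_k\le\delta_0$, and any $W_1$ with entries in $[-\delta_0,\delta_0]$ whose last $n-2$ columns are equal. Then $\sup_kJ(W_k)<J^*$.
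\end{itemize}
\end{theorem}

For $n=3$, the conditions on the last $n-2$ actions are vacuous. The actor then fails on an open set of rewards, transition kernels, and initial parameters, and the uniform policy is one of these initializations.

\begin{remark}[Scope]
These theorems are consistent with the bounds of~\cite{DWC}, which concern only the gradient norm. They use exact fields and no entropy or log-barrier regularization. We do not claim that the MDP of Theorem~\ref{thm:barrier} is stable under perturbation, and the loss in Theorem~\ref{thm:trap} may be small. The case $\kappa=\kappa^*$ is not decided.
\end{remark}

\section{Instances}\label{sec:instances}
The two corollaries of this section are proved in Appendix~\ref{app:instances}.

\subsection{Muon Actor}
\begin{corollary}[NSO]\label{cor:nso}
NSO of order $\nu$ and depth $P$ is a fixed shaping with $\kappa=h(0)/h(1)=c_\nu^P$. Hence Theorem~\ref{thm:safe} applies if $c_\nu^P<\kappa^*$, and Theorem~\ref{thm:trap} applies if $c_\nu^P>\kappa^*$. The depth rule $\nu^P\ge4r^2$ falls in the second case for every $n\ge3$.
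\end{corollary}

Thus the depth that gives the dimension-free bound of~\cite{DWC} always lies above the threshold when $n\ge3$.

\subsection{Muon Actor-Critic with Long Frames}
The sampled algorithm of~\cite{DWC} estimates the field from frames of $T$ transitions. Longer frames reduce its noise and its frame bias, but they do not remove the loss.

\begin{corollary}[Sampled Muon]\label{cor:sampled}
Take the MDP of Theorem~\ref{thm:barrier} with $r^{1/2}\ge270$. Run Algorithm~1 of~\cite{DWC} from $W_1=0$ with any fixed critic features and ridge parameter, momentum factor zero, stepsize $\beta\le1$, and NSO with $\nu^P\ge4r^2$. Then, for every $k$,
\[
\limsup_{T\to\infty}\mathbb E[J(W_k)]\le\epsilon J^*.
\]
\end{corollary}

In particular, this actor admits no bound $J^*-\mathbb E[J(W_k)]\le a_k+b_T$ with $a_k\to0$ and $b_T\to0$.

\subsection{Comparison}
\begin{table}[ht]
\centering\small
\caption{Global convergence under Assumption~\ref{ass:nd} for small stepsizes, by number of actions.}\label{tab:comparison}
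\medskip
\begin{tabular}{llll}
\toprule
Actor & Distortion & Always converges & Can be trapped\\
\midrule
Normalized gradient & $1$ & all $n$ & never\\
Entrywise, including sign & -- & all $n$ & never\\
NSO, $\nu=2$, $P=1$ & $3/2$ & $n\le5$ & $n\ge7$\\
NSO, $\nu=3$, $P=1$ & $15/8$ & $n\le4$ & $n\ge5$\\
NSO, $\nu=2$, $P=2$ & $9/4$ & $n\le3$ & $n\ge4$\\
NSO, any $\nu$, $P\ge3$ & at least $27/8$ & $n=2$ & $n\ge3$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Normalization and orthogonalization.} The analysis of~\cite{DWC} attributes its faster rate to normalization and its better rank dependence to orthogonalization. Table~\ref{tab:comparison} shows that only the first of these is compatible with global convergence. With many actions, the admissible distortion is $1+\mathcal O(1/n)$.

\textbf{State weighting.} Theorem~\ref{thm:safe} has no error floor under stationary weighting, and the traps also occur with the true gradient $\nabla J$. The failure is therefore separate from the stationary-to-discounted mismatch.

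\textbf{Remedies.} By Theorem~\ref{thm:barrier}, smaller stepsizes, weight decay, and a more accurate polar factor do not restore convergence. Theorem~\ref{thm:safe} holds from every initialization. Switching after finitely many updates to an actor covered by that theorem therefore restores the optimal limit.

\section{Conclusions}
The alignment property behind the rank-free optimization term of Muon rules out global convergence for spectral actors, even with tabular policies and exact gradients. A globally convergent spectral actor needs an alignment factor of order $r^{1/2}$, and NSO loses global convergence when its distortion crosses $n/(n-2)$. It remains open whether an unregularized update that also changes the singular vectors can have both properties.

\appendix

\section{Notation and Preliminaries}\label{app:notation}
For vectors, $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entrywise product, and $e_a$ is a coordinate vector. For matrices, $\|\cdot\|_2$, $\nf{\cdot}$, and $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms, and $\ip{\cdot,\cdot}$ is the Frobenius inner product. Rows are treated as column vectors. The polar factor replaces each nonzero singular value by one. The mixing time is the number of steps needed to come within total variation $1/4$ of stationarity, uniformly over start states and policies.

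We use the performance difference identity~\cite{KL}:
\begin{equation}\label{eq:pdl}
V_{W'}(s)-V_W(s)=\mathbb E_{\pi_{W'}}\Big[\sum_{t\ge0}\gamma^tA_W(s_t,a_t)\,\Big|\,s_0=s\Big].
\end{equation}

Both constructions start from a \emph{base} kernel $\mathbb P^\circ$ and add restarts:
\[
\mathbb P(\cdot|s,a):=\tfrac12\mathbb P^\circ(\cdot|s,a)+\tfrac12\rho.
\]
Put $\gamma':=\gamma/2\in[1/4,1/2)$. Let $V^\circ$ and $Q^\circ$ be the value functions of a policy $\pi$ in the base MDP with discount factor $\gamma'$.

\begin{lemma}\label{lem:restart}
The MDP with restarts has mixing time at most $2$, advantages $Q^\circ-V^\circ$, and return $J=(1-\gamma')\mathbb E_\rho[V^\circ]$. Its state weights satisfy
\begin{equation}\label{eq:weights}
w=(1-t)\rho+t\,w\,\mathbb P^\circ_\pi,
\end{equation}
where $t=\gamma'$ for $w=\zeta$ and $t=1/2$ for $w=\mu$.
\end{lemma}

\begin{proof}
Each transition contracts total variation by a factor $1/2$. With $b:=\gamma'\mathbb E_\rho[V^\circ]/(1-\gamma)$, the functions $V^\circ+b$ and $Q^\circ+b$ solve the Bellman equations for $\mathbb P$. This gives the advantages and the return. Substituting $\mathbb P$ into $\zeta=(1-\gamma)\rho+\gamma\zeta\mathbb P_\pi$ and $\mu=\mu\mathbb P_\pi$ gives \eqref{eq:weights}.
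\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}
\emph{Step 1: the MDP.} Let $L:=\lceil5/\epsilon\rceil$ and $\epsilon_0:=1/(10L)\le1/20$. There are $p$ \emph{active} actions and $5Lp$ \emph{null} actions. Take the $p-1$ nonconstant rows of the Sylvester--Hadamard matrix of order $p$ and their negatives. Extend them by zeros on the null actions, and call the resulting set $\Xi$. Each $\xi\in\Xi$ has $p/2$ entries of each sign, and
\begin{equation}\label{eq:hadamard}
\sum_{\xi\in\Xi}\xi=0,\qquad\sum_{\xi\in\Xi}\xi\xi^\top=2p\,\Pi,
\end{equation}
where $\Pi$ is the orthogonal projector onto the $(p-1)$-dimensional span of $\Xi$.

There is a \emph{root} and a \emph{leaf} for each $\xi\in\Xi$, and one absorbing \emph{idle} state with reward zero. The other base transitions are deterministic:
\begin{center}\small
\begin{tabular}{llll}
\toprule
State & Action & Reward & Next state\\
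\midrule
root $\xi$ & \emph{safe}: $\xi(a)=1$ & $\gamma'/L$ & idle\\
root $\xi$ & \emph{delayed}: $\xi(a)=-1$ & $-\gamma'\epsilon_0$ & leaf $\xi$\\
root $\xi$ & null & $0$ & idle\\
leaf $\xi$ & active & $1$ & idle\\
leaf $\xi$ & null & $0$ & idle\\
\bottomrule
\end{tabular}
\end{center}
The distribution $\rho$ spreads mass $L/(L+1)$ evenly over the roots and mass $1/(L+1)$ evenly over the leaves. We add restarts as in Lemma~\ref{lem:restart}.

Under a deterministic policy, the base $Q$-values at a root are $\gamma'/L$, $0$, and one of $\gamma'(1-\epsilon_0)$ and $-\gamma'\epsilon_0$. These are distinct. At the other states, tied actions are clearly copies. By \eqref{eq:weights}, all state weights are bounded below. Hence Assumption~\ref{ass:nd} holds. Also,
\begin{equation}\label{eq:Jstar}
J^*\ge(1-\gamma')\,\frac{L\gamma'(1-\epsilon_0)+1}{L+1}\ge(1-\gamma')\,\frac{L\gamma'}{L+1}\ge\frac18.
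\end{equation}

\emph{Step 2: reduction to three coordinates.} Let $d$ equal $1/p$ on active actions and $-1/(5Lp)$ on null actions. Then $d$ is orthogonal to $\Xi$, and $c:=\|d\|^2\le1.1/p$. Let $W(u,v,z)$ have the row $ud/c+v\xi$ at root $\xi$, the row $zd/c$ at every leaf, and a zero row at the idle state.

Under this parameter, let $\pS$, $\pD$, and $\pN$ be the total probabilities of safe, delayed, and null actions at a root. Let $\pL$ be the total probability of active actions at a leaf. Then
\[
(\pS,\pD,\pN)\propto(\epsilon_0e^{u+v},\,\epsilon_0e^{u-v},\,1),\qquad
\pL=\frac{2\epsilon_0e^z}{1+2\epsilon_0e^z}.
\]
A delayed action has base $Q$-value $\gamma'q$, where $q:=\pL-\epsilon_0$. By \eqref{eq:weights}, each root has a weight $w_0$ that does not depend on the policy, and each leaf has weight $w_0(1/L+t\pD)$. The sums of the entries of $G$ over the safe and the delayed actions of a root are
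\[
\bS=\gamma'w_0\pS\Big[\frac{\pN}L+\pD\Big(\frac1L-q\Big)\Big],\qquad
\bD=\gamma'w_0\pD\Big[q(1-\pD)-\frac{\pS}L\Big].
\]
Every row of $G$ sums to zero. Hence $G$ has the row $Xd+(Y/p)\xi$ at root $\xi$, the row $Zd$ at each leaf, and a zero idle row, where
\[
X:=\bS+\bD,\qquad Y:=\bS-\bD,\qquad Z:=w_0(1/L+t\pD)\,\pL(1-\pL).
\]

\emph{Step 3: estimates on a cone.} Suppose that $(u,v,z)$ lies in the convex cone
\[
\mathcal D:=\{0\le u\le v,\ 0\le z\le u+v\}.
\]
Then $\pD\le\epsilon_0\pN$ and $0\le q\le\pL$. With $a:=\epsilon_0e^z$, we also have $\pS\ge a/(1.05+a)\ge\pL/2.1$. Setting $\Lambda:=\gamma'w_0\pS\pN/L$, we obtain
\[
\bS\ge0.9\,\Lambda,\qquad|\bD|\le0.21\,\Lambda.
\]
Define $\psi(z):=(w_0/L)\pL(1-\pL)$. It follows that
\begin{equation}\label{eq:XYZ}
0<X\le2Y,\qquad0<Z\le1.05\,\psi(z).
\end{equation}
If in addition $u+v\le z+1$, then $\pN\ge1/(1.05+ea)\ge(2/e)(1-\pL)$. Since $Y\ge0.69\Lambda$ and $\gamma'\ge1/4$, this gives
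\begin{equation}\label{eq:boundary}
u+v\le z+1\quad\Longrightarrow\quad Y\ge0.06\,\psi(z).
\end{equation}

Since $\bS>0$, the safe actions have positive advantage, so the base value of a root is below $\gamma'/L$. The base value of a leaf is at most one. Lemma~\ref{lem:restart} and \eqref{eq:Jstar} give
\[
J\le(1-\gamma')\,\frac{\gamma'+1}{L+1}\le\frac{\gamma'+1}{L\gamma'}\,J^*\le\frac5LJ^*\le\epsilon J^*.
\]
It thus suffices to show that $W_k=W(u_k,v_k,z_k)$ with $(u_k,v_k,z_k)\in\mathcal D$ for all $k$.

\emph{Step 4: one spectral step.} Assume that this holds up to iteration $k$. Let $\bar X$, $\bar Y$, and $\bar Z$ be the averages of $X$, $Y$, and $Z$ with weights $\omega_{kj}$. They are positive, and $\bar X\le2\bar Y$. By \eqref{eq:hadamard},
\[
M_k^\top M_k=2(p-1)(\bar X^2+\bar Z^2)\,dd^\top+\frac{2\bar Y^2}p\,\Pi.
\]
The nonzero singular values of $M_k$ are therefore
\[
\sigma_1=\sqrt{2(p-1)c\,(\bar X^2+\bar Z^2)}\quad\text{(once)},\qquad
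\sigma_2=\sqrt{2/p}\;\bar Y\quad\text{($p-1$ times)}.
\]
Let $\varphi_i:=\sigma_ih_k(\sigma_i^2)\in[0,1]$. Then $N_k=W(\dot u,\dot v,\dot z)$ with
\begin{equation}\label{eq:speeds}
\dot u=\frac{c\,\varphi_1\bar X}{\sigma_1},\qquad
\dot z=\frac{c\,\varphi_1\bar Z}{\sigma_1},\qquad
\dot v=\frac{\varphi_2}{\sqrt{2p}}.
\end{equation}
Since $\dot u^2+\dot z^2\le c/(2(p-1))\le p^{-2}$, both $\dot u$ and $\dot z$ lie in $[0,1/p]$. The next iterate has the coordinates
\[
(1-\lambda\beta_k)(u_k,v_k,z_k)+\beta_k(\dot u,\dot v,\dot z).
\]

\emph{Step 5: part (ii).} For exact Muon, $\dot v=1/\sqrt{2p}\ge1/p$. Hence $(\dot u,\dot v,\dot z)\in\mathcal D$. Since $\mathcal D$ is a convex cone, induction from the origin proves the claim.

\emph{Step 6: part (i).} We prove by induction that the iterates lie in the convex cone
\[
\mathcal C:=\{u,v,z\ge0,\ z\le u+v,\ 3u\le v+z\}.
\]
The last two constraints imply $u\le v$, so $\mathcal C\subset\mathcal D$. Put $\vartheta:=(1-\eta)/35$. Since $r\le4p$, the hypothesis gives
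\begin{equation}\label{eq:chi}
1\le\chi\le\vartheta\sqrt p/3.
\end{equation}

We first bound the lag of the momentum. By induction, $0\le\lambda z_j\le1/p$, and therefore $|z_{j+1}-z_j|\le1/p$. The function $\log\psi$ is $1$-Lipschitz. Also, \eqref{eq:chi} implies $e^{1/p}-1\le(1-\eta)/2$. Summation by parts gives
\[
\sum_{j\le k}\omega_{kj}e^{(k-j)/p}\le1+\sum_{i\ge1}\big(e^{i/p}-e^{(i-1)/p}\big)\eta^i
=1+\frac{\eta(e^{1/p}-1)}{1-\eta e^{1/p}}\le2.
\]
Thus \eqref{eq:XYZ} yields $\bar Z\le2.1\,\psi(z_k)$. Since $\omega_{kk}\ge1-\eta$, \eqref{eq:boundary} now gives
\begin{equation}\label{eq:lag}
u_k+v_k\le z_k+1\quad\Longrightarrow\quad\bar Y\ge0.06(1-\eta)\psi(z_k)\ge\vartheta\bar Z.
\end{equation}

\emph{Case $\bar Y\ge\vartheta\bar Z$.} Here
\[
\sigma_1\le\sqrt{2.2\,(4+\vartheta^{-2})}\;\bar Y\le1.5\,\bar Y/\vartheta,\qquad(p-1)\sigma_2\ge\sqrt p\,\bar Y.
\]
Alignment implies $\varphi_1\sigma_1+(p-1)\varphi_2\sigma_2\ge(p-1)\sigma_2/\chi$. With \eqref{eq:chi}, this gives
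\[
\varphi_2\ge\frac1\chi-\frac{1.5}{\vartheta\sqrt p}\ge\frac1{2\chi},\qquad
\dot v\ge\frac1{2\chi\sqrt{2p}}\ge\frac3p\ge3\max\{\dot u,\dot z\}.
\]
Hence $(\dot u,\dot v,\dot z)\in\mathcal C$, and the next iterate lies in $\mathcal C$.

\emph{Case $\bar Y<\vartheta\bar Z$.} Here $3\bar X\le6\vartheta\bar Z\le\bar Z$, so $3\dot u\le\dot z$ by \eqref{eq:speeds}. The constraint $3u\le v+z$ and nonnegativity are preserved. By \eqref{eq:lag}, $u_k+v_k-z_k>1$. Therefore
\[
u_{k+1}+v_{k+1}-z_{k+1}\ge(1-\lambda\beta_k)-\beta_k/p\ge\tfrac12-\tfrac14>0.
\]
The next iterate again lies in $\mathcal C$. \qed

\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
As in~\cite{AKLM}, we classify actions by the sign of their limiting advantage. Fix a state $s$. Write $\pi_k$ for its action distribution, $g_k$ for its vector $g_s$ in \eqref{eq:field}, and $\Delta_k$ for the increment of its logits. Then $\|\Delta_k\|\le\beta_k\le1$. Below, $c$ denotes positive constants that do not depend on $k$. Define
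\[
\Phi_k(x):=\sum_ax(a)\big(e^{\Delta_k(a)}-1\big).
\]
Since $|e^t-1-t|\le t^2$ for $|t|\le1$,
\begin{equation}\label{eq:Phi}
|\Phi_k(x)|\le2\|x\|\|\Delta_k\|,\qquad\Phi_k(x)\ge\ip{x,\Delta_k}-\|x\|\|\Delta_k\|^2.
\end{equation}

\emph{Step 1: monotone improvement.} We claim that
\begin{equation}\label{eq:progress}
\Phi_k(g_k)\ge c\|g_k\|\|\Delta_k\|,\qquad\|\Delta_k\|\ge c\beta_k\|g_k\|.
\end{equation}
This is trivial if $G_k=0$, so suppose otherwise. In case (i), let $\varrho:=(\kappa-1)/(\kappa+1)\le1-\tau$. The preconditioner is a positive multiple of $I+E_k$ with $\|E_k\|_2\le\varrho$. Since $G_k$ is bounded and the state weights are bounded below,
\begin{equation}\label{eq:relative}
\Delta_k=\alpha_k(g_k+E_kg_k),\qquad\alpha_k\ge c\beta_k.
\end{equation}
Thus $\tau\alpha_k\|g_k\|\le\|\Delta_k\|\le2\alpha_k\|g_k\|$ and $\ip{g_k,\Delta_k}\ge(\tau/2)\|g_k\|\|\Delta_k\|$. Now \eqref{eq:Phi} and $\|\Delta_k\|\le\tau/4$ give \eqref{eq:progress}.

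In case (ii), $\Delta_k(a)=\alpha_k\operatorname{sign}(g_k(a))|g_k(a)|^\theta$ with $\alpha_k\ge c\beta_k$. Every term of $\Phi_k(g_k)$ is nonnegative. The term with the largest $|g_k(a)|$ is at least $\|g_k\|_\infty\|\Delta_k\|_\infty/2$. Since $g_k$ is bounded, \eqref{eq:progress} follows again.

The entries of $g_k$ sum to zero, so
\[
\ip{\pi_{k+1},A_{W_k}(s,\cdot)}=\frac{\Phi_k(g_k)}{\ip{\pi_k,e^{\Delta_k}}}\ge c\|g_k\|\|\Delta_k\|.
\]
This holds at every state. By \eqref{eq:pdl}, $V_{W_{k+1}}(s)-V_{W_k}(s)\ge c\|g_k\|\|\Delta_k\|$. Hence $V_{W_k}$ increases to a limit $V_\infty$, the functions $Q_{W_k}$ converge to a limit $Q_\infty$, and
\begin{equation}\label{eq:summable}
\sum_k\|g_k\|\|\Delta_k\|<\infty.
\end{equation}

\emph{Step 2: the limiting support.} Put $\bar A:=Q_\infty(s,\cdot)-V_\infty(s)$. Let $I_+$, $I_0$, and $I_-$ be the sets of actions on which $\bar A$ is positive, zero, and negative. Let $\phi_k:=\ip{\pi_k,|\bar A|}$, so that $\phi_k-\|g_k\|_1\to0$. By \eqref{eq:progress} and \eqref{eq:summable}, $\sum_k\beta_k\|g_k\|^2<\infty$. Thus $\liminf\phi_k=0$.

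Fix $t>0$. By \eqref{eq:summable}, the steps with $\phi_k\ge t$ have finite total length. Choose $k_0$ with $\phi_{k_0}<t$ after which this total length is at most one. Since $\phi_{k+1}\le e^{2\|\Delta_k\|}\phi_k$, we get $\phi_k\le e^4t$ for all $k\ge k_0$. Therefore $\phi_k\to0$ and $\pi_k(I_0)\to1$.

In particular, $I_0$ is nonempty at every state. A deterministic policy that selects an action of $I_0$ at each state has value $V_\infty$, by its Bellman equation. By Assumption~\ref{ass:nd}, the actions in $I_0$ are copies.

\emph{Step 3: freezing the advantages.} Suppose, for a contradiction, that $I_+\ne\emptyset$ at $s$. Define
\[
F_k:=\ip{\pi_k,\bar A},\qquad\bar g_k:=\pi_k\circ(\bar A-F_k).
\]
Then $g_k-\bar g_k=\pi_k\circ(\varepsilon_k-\ip{\pi_k,\varepsilon_k})$, where $\varepsilon_k:=Q_{W_k}(s,\cdot)-Q_\infty(s,\cdot)$. The vector $\varepsilon_k$ tends to zero and is constant on $I_0$. Subtracting this constant shows that $\|g_k-\bar g_k\|=o(1-\pi_k(I_0))$. For large $k$, we also have $\|g_k\|\ge c(1-\pi_k(I_0))$. Hence
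\begin{equation}\label{eq:frozen}
\|g_k-\bar g_k\|=o(\|g_k\|).
\end{equation}
By \eqref{eq:Phi}, \eqref{eq:progress}, and \eqref{eq:frozen}, for large $k$,
\[
F_{k+1}-F_k=\frac{\Phi_k(\bar g_k)}{\ip{\pi_k,e^{\Delta_k}}}\ge0.
\]
Since $F_k\to0$, it follows that $F_k\le0$ for large $k$. With $S_k^\pm:=\sum_{a\in I_\pm}\pi_k(a)|\bar A(a)|$, this means
\begin{equation}\label{eq:ratio}
0<S_k^+\le S_k^-.
\end{equation}
In particular, $I_-\ne\emptyset$ and $n\ge3$.

\emph{Step 4: the better actions recover.} Let $q_k^\pm$ be the probability vectors proportional to $\pi_k\circ|\bar A|$ on $I_\pm$, and put $x_k:=q_k^+-q_k^-$. We claim that, for large $k$,
\begin{equation}\label{eq:recover}
\Phi_k(x_k)\ge c\|\Delta_k\|.
\end{equation}
We use the identity
\begin{equation}\label{eq:split}
\bar g_k=S_k^+x_k+(S_k^--S_k^+)(\pi_k-q_k^-).
\end{equation}

In case (i), $|I_-|\le n-2$ gives $\|q_k^-\|^2\ge1/(n-2)$. Moreover, $\ip{x_k,\pi_k-q_k^-}\ge\|q_k^-\|^2-o(1)$, and both vectors have squared norm at most $1+\|q_k^-\|^2$. Their cosine is thus at least $1/(n-1)-o(1)$. The coefficients in \eqref{eq:split} are nonnegative, so the triangle inequality and \eqref{eq:frozen} give
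\[
\ip{x_k,g_k}\ge\Big(\frac1{n-1}-o(1)\Big)\|x_k\|\|g_k\|.
\]
By \eqref{eq:relative}, for large $k$,
\[
\ip{x_k,\Delta_k}\ge(\tau-o(1))\,\alpha_k\|x_k\|\|g_k\|\ge\frac\tau3\|x_k\|\|\Delta_k\|.
\]
Now \eqref{eq:Phi}, $\|\Delta_k\|\le\tau/4$, and $\|x_k\|\ge n^{-1/2}$ prove \eqref{eq:recover}.

In case (ii), $\Delta_k$ is eventually nonnegative on $I_+$ and nonpositive on $I_-$. All terms of $\Phi_k(x_k)$ are then nonnegative. Choose $a\in I_-$ with $q_k^-(a)\ge1/n$. For large $k$, $|g_k(a)|\ge S_k^-/(2n)$, while \eqref{eq:split} gives $\|\bar g_k\|_1\le2S_k^-$. By \eqref{eq:frozen}, $|g_k(a)|\ge c\|g_k\|$, and hence $|\Delta_k(a)|\ge c\|\Delta_k\|$. This single term proves \eqref{eq:recover}.

Finally, \eqref{eq:recover} gives
\[
\frac{S_{k+1}^+}{S_{k+1}^-}=\frac{S_k^+}{S_k^-}\Big(1+\frac{\Phi_k(x_k)}{\ip{q_k^-,e^{\Delta_k}}}\Big)\ge\frac{S_k^+}{S_k^-}\big(1+c\|\Delta_k\|\big).
\]
By \eqref{eq:ratio}, $\sum_k\|\Delta_k\|<\infty$. The logits of $s$ then converge to a finite limit, which contradicts $\pi_k(I_+)\to0$. Thus $I_+=\emptyset$ at every state, and $V_\infty$ solves the Bellman optimality equation. \qed

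\section{Proof of Theorem~\ref{thm:trap}}\label{app:trap}
Put $K:=h(0)/h(1)$ and $\delta_1:=(K-\kappa^*)/(2(K+\kappa^*))$. We choose, in this order, a small $\delta_2\le1/6$, a large $C_0\ge1$, a small $\iota\le1$, and a small $\delta$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $n$. The symbols $\mathcal O$ and $o$ refer to $\delta\to0$ with the other parameters fixed, and they are uniform over the sets $\mathcal U$ and $\mathcal T$ below.

\emph{Step 1: the MDPs.} There is one safe action, one delayed action, and $n-2$ copies of a null action. There is one root and $\lceil\delta^{-3}\rceil$ \emph{anchors}.
\begin{itemize}
\item Each anchor is absorbing in the base MDP. Its null actions earn $0$, and its other two actions earn $-1$.
\item At the root, the safe action earns $0$, the null actions earn $-\iota$, and both return to the root. The delayed action earns $\iota\delta_2$ and leads to a uniformly random anchor.
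\end{itemize}
The distribution $\rho$ gives a common mass $\rho_1$ to each anchor and mass $\rho_1/\iota$ to the root. Adding restarts defines the \emph{reference} MDP. Once there are at least $1/\iota$ anchors, \eqref{eq:weights} gives $w(s)/\rho(s)\in[1/2,2]$ for every state and policy.

Let $\mathcal U$ be an open neighborhood of the reference MDP among those whose null actions are copies. By compactness of the set of policies, we may choose it so that, for every policy, $w(s)/\rho(s)\in[1/3,3]$ and all $Q$-values are within $\delta^2$ of their reference values. For almost every choice of rewards, an MDP in $\mathcal U$ satisfies Assumption~\ref{ass:nd}. Fix any MDP in $\mathcal U$.

\emph{Step 2: coordinates.} Let $d$ equal $1/2$ on the safe and delayed actions and $-1/(n-2)$ on the null actions. Let $\xi$ equal $1$ on the safe action, $-1$ on the delayed action, and $0$ otherwise. Then $\|d\|^2=\kappa^*/2$.

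When the null logits are equal, every row of $G$, and hence of $N$, lies in the plane spanned by $d$ and $\xi$. The null logits therefore stay equal. In the orthonormal basis $d/\|d\|$, $\xi/\sqrt2$, a row of $G$ with safe entry $\bS$ and delayed entry $\bD$ has coordinates
\[
g^{(1)}=\sqrt{\kappa^*/2}\,(\bS+\bD),\qquad g^{(2)}=(\bS-\bD)/\sqrt2.
\]
For a row of $W$, let $u$ and $v$ be its inner products with $d$ and $\xi/2$. Relative to the null logit, the safe logit is $u+v$ and the delayed logit is $u-v$. At the root, call these two numbers $y$ and $x$. At anchor $i$, keep the coordinates $(u_i,v_i)$. Define
\[
\mathcal T:=\{x\le1,\ y\ge-1,\ \text{and}\ u_i\le1,\ |v_i|\le\delta,\ u_i+y\ge-C_0\ \text{for all anchors }i\}.
\]
With $\delta_0:=\delta/(2K)$, the initial parameters in the theorem lie in $\mathcal T$. We show that one update preserves $\mathcal T$.

\emph{Step 3: the gradient on $\mathcal T$.} At an anchor, $\pN\gtrsim1$, and both non-null actions have reference advantage $-\pN$. Hence
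\[
\bS=-w(i)\pS\pN(1+\mathcal O(\delta^2)),\qquad\bD=-w(i)\pD\pN(1+\mathcal O(\delta^2)).
\]
Since $(\pS-\pD)/(\pS+\pD)=\tanh v_i$, this gives
\begin{equation}\label{eq:anchor}
-g_i^{(1)}\asymp\rho_1e^{u_i},\qquad
\frac{g_i^{(2)}}{g_i^{(1)}}=\frac{v_i+\mathcal O(\delta^2)}{\sqrt{\kappa^*}}.
\end{equation}

At the root, $\pS\gtrsim1$, $\pN\asymp e^{-y}$, and $\pD\le3\pN$. Let $\bar e$ be the average probability of a non-null action over the anchors. Then $\bar e\gtrsim\min_ie^{u_i}\gtrsim e^{-C_0}\pN$. In the reference MDP, the delayed action has base value $Q_{\mathrm D}:=\iota\delta_2-\gamma'\bar e/(1-\gamma')$. With $\Gamma:=1-\gamma'(1-\pD)$, the root has base value $(\pD Q_{\mathrm D}-\iota\pN)/\Gamma$. The safe and delayed advantages are therefore
\begin{align*}
A_{\mathrm S}&=\frac{(1-\gamma')(\iota\pN-\pD Q_{\mathrm D})}\Gamma\ge\frac{\iota\pN}4,\\
A_{\mathrm D}&=\frac{(1-\gamma')(1-\pD)Q_{\mathrm D}+\iota\pN}\Gamma
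\le\iota\delta_2+\frac{\iota\pN-\gamma'(1-\pD)\bar e}\Gamma\le\iota\delta_2.
\end{align*}
The last inequality holds once $\iota$ is a sufficiently small multiple of $e^{-C_0}$.

Passing to the MDP in $\mathcal U$ changes $A_{\mathrm S}$ by at most $2\delta^2(1-\pS)\le8\delta^2\pN$ and $A_{\mathrm D}$ by at most $2\delta^2$. For small $\delta$, the root row thus satisfies
\begin{equation}\label{eq:root}
\bS\gtrsim\rho_1e^{-y},\qquad\bD\lesssim\delta_2\rho_1e^{-y},\qquad\bS+|\bD|\lesssim\rho_1e^{-y}/\iota.
\end{equation}
The middle bound is one-sided. We choose $\delta_2$ so that it implies $\bD\le\delta_1\bS$.

\emph{Step 4: the preconditioner on $\mathcal T$.} Let $\Sigma$ be the $2\times2$ matrix of $G^\top G/\nf G^2$ in the basis above. It has trace one. By \eqref{eq:anchor}, \eqref{eq:root}, and $u_i+y\ge-C_0$, the norm of the root row is $\mathcal O(1)$ times that of any anchor row. The root therefore contributes $\mathcal O(\delta^3)$ to $\Sigma$, and \eqref{eq:anchor} gives
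\[
|\Sigma_{12}|\le\delta/\sqrt{\kappa^*}+\mathcal O(\delta^2),\qquad\Sigma_{22}=\mathcal O(\delta^2).
\]
The eigenvalues of $\Sigma$ tend to $1$ and $0$. Interpolating $h$ linearly at these two eigenvalues gives the identity $h(\Sigma)=a_0I-a_1\Sigma$, with $a_0=h(0)+o(1)$ and $a_1=h(0)-h(1)+o(1)$. Hence $H:=h(\Sigma)/h(1)$ satisfies
\begin{equation}\label{eq:H}
H_{11}=1+o(1),\qquad H_{22}=K+o(1),\qquad|H_{12}|\le(K-1+o(1))\,\delta/\sqrt{\kappa^*}.
\end{equation}
A row $g$ of $G$ produces the increment $\alpha Hg$, where $\alpha:=\beta_kh(1)/\nf G$. Each such increment has norm at most $\beta_k\le\delta_0$.

\emph{Step 5: invariance.} By \eqref{eq:anchor} and \eqref{eq:H}, each $u_i$ is nonincreasing, and $|\Delta u_i|\lesssim\alpha\rho_1e^{u_i}$. Moreover,
\[
\Delta v_i=\frac{\alpha g_i^{(1)}}{\sqrt2}\Big(H_{12}+H_{22}\,\frac{g_i^{(2)}}{g_i^{(1)}}\Big).
\]
If $|v_i|\ge\delta-\delta_0$, the second term in the parentheses has magnitude at least $(K-\frac12-o(1))\delta/\sqrt{\kappa^*}$, which exceeds $|H_{12}|$. Since $g_i^{(1)}<0$, we then have $v_i\Delta v_i\le0$. In all cases $|\Delta v_i|\le\delta_0$, so $|v_i|\le\delta$ is preserved.

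At the root, \eqref{eq:H} gives
\begin{align*}
\Delta x&=\tfrac\alpha2\big[-(K-\kappa^*)\bS+(K+\kappa^*)\bD+o(1)(\bS+|\bD|)\big],\\
\Delta y&=\tfrac\alpha2\big[(K+\kappa^*)\bS-(K-\kappa^*)\bD+o(1)(\bS+|\bD|)\big].
\end{align*}
Recall that $K>\kappa^*>1$. In each of the cases $\bD<0$ and $0\le\bD\le\delta_1\bS$, a small $\delta$ gives
\[
\Delta x\le0,\qquad\Delta y\ge\alpha\bS\gtrsim\alpha\rho_1e^{-y}.
\]
This preserves $x\le1$ and $y\ge-1$.

It remains to check $u_i+y\ge-C_0$. If $u_i+y\le1-C_0$, then $e^{u_i}\le e^{1-C_0}e^{-y}$. For $C_0$ large in terms of $n$, this implies $|\Delta u_i|\le\Delta y$. If instead $u_i+y>1-C_0$, we use $|\Delta u_i|\le1$ and $\Delta y\ge0$. The constraint is preserved in both cases.

\emph{Step 6: suboptimality.} In the reference MDP, the optimal base value is $0$ at the anchors and $\iota\delta_2$ at the root. The safe action at the root therefore has optimal advantage $-(1-\gamma')\iota\delta_2$. For small $\delta$, this advantage is at most $-\iota\delta_2/4$ throughout $\mathcal U$. Since $Q_W\le Q^*$, every $W\in\mathcal T$ satisfies
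\[
V^*(\text{root})-V_W(\text{root})\ge\pS\,\iota\delta_2/4\gtrsim\iota\delta_2.
\]
The root has positive start probability, so $\sup_kJ(W_k)<J^*$. \qed

\section{Proofs for the Instances}\label{app:instances}
\begin{proof}[Proof of Corollary~\ref{cor:nso}]
One recursion \eqref{eq:nso} multiplies a singular value $\sigma\in[0,1]$ by $\sum_{i<\nu}4^{-i}\binom{2i}i(1-\sigma^2)^i$. This factor lies in $[1,c_\nu]$, equals $c_\nu$ at $\sigma=0$, and equals $1$ at $\sigma=1$. Both endpoints are fixed points. Thus NSO is a fixed shaping with $\max h=h(0)=c_\nu^P$ and $\min h=h(1)=1$.

The polynomial $\sum_{i<\nu}4^{-i}\binom{2i}it^i$ truncates the series of $(1-t)^{-1/2}$. Its square has nonnegative coefficients, and the first $\nu$ of them equal one. Evaluating at $t=1$ gives $c_\nu^2\ge\nu$. The MDPs of Theorem~\ref{thm:trap} have $r=n$, so the depth rule implies $c_\nu^P\ge2n>3\ge\kappa^*$.
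\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampled}]
Tabular softmax policies have bounded, Lipschitz scores, and the MDP mixes uniformly. By~\cite[Lemma~7(i),(iii)]{DWC}, the frame estimate $\widehat G_k$ satisfies $\mathbb E\nf{\widehat G_k-G(W_k)}^2\le C/T$, where $G$ uses stationary weights and $C$ is independent of $k$ and $T$.

The field $G$ is continuous, and NSO is continuous at nonzero matrices. Along the noiseless iterates, $G\ne0$ by \eqref{eq:XYZ}. By induction, each sampled iterate converges in probability to its noiseless counterpart as $T\to\infty$. Since $J$ is bounded and continuous and $1.28\le270/210$, Theorem~\ref{thm:barrier}(i) gives the claim.
\end{proof}

\end{document}
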